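# A Short Proof of Spontaneous Symmetry Breaking in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Raya and Ambrogioni showed that, for centered data of constant norm, the generative dynamics of a diffusion model has a central fixed point that starts out stable and later becomes unstable. In this paper, we prove their theorem by expanding one square and one exponential. A rescaling absorbs the Ornstein–Uhlenbeck drift and turns the potential into the negative logarithm of a Gaussian mixture, centered at the data, with variance $\tau=\sinh\int_0^s\beta$. The origin is then stable exactly when $\tau$ exceeds every eigenvalue of the data covariance. The proof needs no posterior distribution, no differentiation of the score and no polynomial equation for the critical time. It covers two-point, hyper-spherical and finite datasets at once.

## 1 Introduction

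Generative diffusion models produce samples by reversing a process that turns data into noise (Sohl-Dickstein et al., 2015; Song et al., 2021). A trajectory begins with no preference among the possible outputs and ends at one of them. A cooling ferromagnet behaves similarly. Its energy favors no direction, yet below a critical temperature the unmagnetized state is unstable and one direction is chosen.

Raya and Ambrogioni (2023) made this analogy precise. Their main theorem, in Section 3.2 of their paper, concerns a finite centered dataset in $\mathbb R^D$ whose points all have norm $r$. It states that the origin is always a fixed point of the generative drift, that it is stable when the signal level $\theta$ is small, and that it loses stability no later than

$$
\theta^*=\sqrt{\frac{\sqrt{D^2+r^4}-r^2}{D}},
$$

where the Laplacian of the potential changes sign. Their proof computes this Laplacian coordinate by coordinate. Later work obtains the whole Hessian by linearizing the posterior mean (Ambrogioni, 2026).

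In this paper, we choose variables in which the theorem, including the exact threshold, can be read off from $e^w=1+w+w^2/2+O(w^3)$. The complete proof consists of Eqs. (3)–(5) and Section 3.2. The result itself is known, and our contribution is the simpler derivation.

## 2 Preliminaries

**Notation.** We write $\langle\cdot\rangle$ for the average over a data point $\mathbf y\in\mathbb R^D$. For a finite dataset this is $\frac1N\sum_j$, but any probability distribution of bounded support is allowed. Forward time is $s$, generative time is $t=T-s$, and $\nabla^2$ denotes the Laplacian.

**Ornstein–Uhlenbeck process.** For a continuous schedule $\beta>0$, the data are noised by $d\mathbf Y_s=-\frac12\beta(s)\mathbf Y_s\,ds+\sqrt{\beta(s)}\,d\hat{\mathbf W}_s$. Put $B=\int_0^s\beta$ and $\theta=e^{-B/2}$. For $s>0$, the marginal density is

$$
p(\mathbf x,s)=\big(2\pi(1-\theta^2)\big)^{-D/2}\left\langle \exp\left(-\frac{\|\mathbf x-\theta\mathbf y\|^2}{2(1-\theta^2)}\right)\right\rangle, \tag{1}
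$$

which is positive and smooth in $\mathbf x$. During generation, $\theta$ increases from $\theta_T$ to $1$. As usual, we assume that $\theta_T\to0$ as $T\to\infty$.

**Generative dynamics.** The time reversal of this process (Anderson, 1982) is $d\mathbf X_t=-\nabla u(\mathbf X_t,T-t)\,dt+\sqrt{\beta(T-t)}\,d\mathbf W_t$, with potential

$$
u(\mathbf x,s)=-\beta(s)\left(\log p(\mathbf x,s)+\tfrac14\|\mathbf x\|^2\right). \tag{2}
$$

All our statements concern the explicit function (2). From now on we omit the argument $s$.

## 3 Theoretical analysis

We use the definitions of Raya and Ambrogioni. A *fixed point* is a zero of $\nabla u$. It is *stable* if the Hessian $H$ of $u$ is positive definite there, and *unstable* if $H$ has a negative eigenvalue.

Suppose that $\|\mathbf y\|=r>0$ for all data points, and set

$$
\mathbf z=\kappa\mathbf x,\qquad \kappa=\frac{1+\theta^2}{2\theta},\qquad \tau=\frac{1-\theta^4}{2\theta^2}=\sinh B. \tag{3}
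$$

The variable $\tau$ acts as a temperature. It decreases strictly from $\infty$ to $0$ as $\theta$ runs from $0$ to $1$, and $\theta^2=\cosh B-\sinh B=\sqrt{1+\tau^2}-\tau$.

Expanding the square gives

$$
\frac{\|\mathbf x\|^2}{4}-\frac{\|\mathbf x-\theta\mathbf y\|^2}{2(1-\theta^2)}
=\frac{\mathbf z\cdot\mathbf y-\frac12\|\mathbf z\|^2}{\tau}-\frac{\theta^2r^2}{2(1-\theta^2)}. \tag{4}
$$

Indeed, on both sides $\mathbf x\cdot\mathbf y$ has coefficient $\frac{\kappa}{\tau}=\frac{\theta}{1-\theta^2}$, and $\|\mathbf x\|^2$ has coefficient $-\frac{\kappa^2}{2\tau}=-\frac{1+\theta^2}{4(1-\theta^2)}$. The last term of (4) depends on neither $\mathbf x$ nor $\mathbf y$. We exponentiate, average over $\mathbf y$ and divide by the value at $\mathbf x=\mathbf 0$. By (1) and (2), the result is

$$
e^{-(u(\mathbf x)-u(\mathbf 0))/\beta}=\Phi(\mathbf z):=\left\langle\exp\frac{\mathbf z\cdot\mathbf y-\frac12\|\mathbf z\|^2}{\tau}\right\rangle. \tag{5}
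$$

Equivalently, $\Phi(\mathbf z)=e^{r^2/(2\tau)}\langle e^{-\|\mathbf z-\mathbf y\|^2/(2\tau)}\rangle$. Up to a constant factor, $\Phi$ is therefore the data distribution blurred by a Gaussian of variance $\tau$, with the drift already included.

### 3.1 Symmetry breaking in one dimension

The mechanism is easiest to see for two equally likely points $y=\pm1$. Here

$$
\Phi(z)=e^{-z^2/(2\tau)}\cosh(z/\tau)=1-\frac{\tau-1}{2\tau^2}z^2+O(z^4).
$$

The origin is thus stable for $\tau>1$ and unstable for $\tau<1$. The critical temperature $\tau=1$ is the variance of the data, and it corresponds to $\theta_c=\sqrt{\sqrt2-1}$. Supplemental Section A.1 describes the two stable branches that appear there.

### 3.2 Symmetry breaking for arbitrary normalized datasets

Now take any data distribution with

$$
\langle\mathbf y\rangle=\mathbf 0,\qquad \|\mathbf y\|=r>0.
$$

Let $C=\langle\mathbf y\mathbf y^\top\rangle$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Their sum is $\langle\|\mathbf y\|^2\rangle=r^2$.

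Fix $\tau$ and expand the exponential in (5) around $\mathbf z=\mathbf 0$. The remainder is uniform in $\mathbf y$ because the data are bounded, so

$$
\begin{aligned}
\Phi(\mathbf z)&=1+\frac{\mathbf z\cdot\langle\mathbf y\rangle}{\tau}-\frac{\|\mathbf z\|^2}{2\tau}+\frac{\langle(\mathbf z\cdot\mathbf y)^2\rangle}{2\tau^2}+O(\|\mathbf z\|^3)\\
&=1-\frac{\mathbf z^\top(\tau I-C)\mathbf z}{2\tau^2}+O(\|\mathbf z\|^3).
\end{aligned} \tag{6}
$$

Since $u(\mathbf x)=u(\mathbf 0)-\beta\log\Phi(\kappa\mathbf x)$ and $-\log(1-w)=w+O(w^2)$, the Taylor coefficients of $u$ are

$$
\nabla u(\mathbf 0)=\mathbf 0,\qquad H(\mathbf 0)=\frac{\beta\kappa^2}{\tau^2}\,(\tau I-C). \tag{7}
$$

The three assertions of the theorem follow.

**(i) The origin is a fixed point at every time.** This is the first identity in (7).

**(ii) The origin loses stability exactly once.** The eigenvalues of $H(\mathbf 0)$ have the signs of $\tau-\lambda_i$. Hence the origin is stable for $\tau>\lambda_1$ and unstable for $\tau<\lambda_1$. In other words, it is stable for $\theta<\theta_c$ and unstable for $\theta>\theta_c$, where

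$$
\theta_c=\sqrt{\sqrt{1+\lambda_1^2}-\lambda_1}\in(0,1).
$$

Generation crosses this value whenever the horizon is long enough that $\theta_T<\theta_c$.

**(iii) The Laplacian changes sign at $\theta^*$, and $\theta_c\le\theta^*$.** The trace of (7) is

$$
\nabla^2u(\mathbf 0)=\frac{\beta\kappa^2}{\tau^2}\,(D\tau-r^2). \tag{8}
$$

It changes sign at $\tau=r^2/D$, which is $\theta=\theta^*$. The largest eigenvalue $\lambda_1$ is at least the mean eigenvalue $r^2/D$. Therefore $\theta_c\le\theta^*$, with equality exactly when $C=(r^2/D)I$. ∎

Substituting (3) into (8) gives the expression printed by Raya and Ambrogioni:

$$
\nabla^2u(\mathbf 0)=\beta\,\frac{\frac D2(1-\theta^4)-r^2\theta^2}{(1-\theta^2)^2}
=-\beta\left(\frac D2+\frac{(D+r^2)\theta^2-D}{(\theta^2-1)^2}\right).
$$

They state the strict inequality $\theta_c<\theta^*$. By (iii), it holds except when the covariance is isotropic, as it is in Section 3.1.

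To see which symmetry is broken, let $G$ be the group of orthogonal maps that preserve the data distribution. By (5), $G$ preserves $u$. Since $\Phi$ vanishes at infinity, $u$ attains its minimum, and for $\theta>\theta_c$ it does so only away from the origin. If the origin is the only $G$-invariant point, each minimizer is then fixed only by a proper subgroup of $G$, while the set of all minimizers remains $G$-invariant.

## 4 Related work

**Earlier proofs.** The shortest earlier route we know goes through the posterior distribution of the data. Ambrogioni (2026, Section 3) linearizes the posterior-weighted score and states the stability matrix

$$
\Big(\frac12-\frac1{1-\theta^2}\Big)I+\frac{\theta^2}{(1-\theta^2)^2}\,C,
$$

which equals $-H(\mathbf 0)/\beta$. Bozorgnia (2026, Proposition 4.1) carries out this route for two points using Tweedie's identities and finds the inverse hyperbolic sine threshold. His Remark 4.2 gives the related threshold of the density $p$ for centered data of constant norm.

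Written in full, that argument differentiates $\log p$ to get a posterior mean, and differentiates this ratio to get a posterior covariance. It then identifies the posterior at the origin, adds the drift, and solves a quadratic to locate the sign change. Here, the expansion (6) replaces the posterior and both differentiations. The identity (4) absorbs the drift, so the sign test is linear in $\tau$. The posterior argument is already short, and the saving over it is smaller than the saving over the original calculation.

**Expansions and spectral criteria.** Expanding around a symmetric state is Landau's method. Biroli et al. (2024) apply it to the noised density at large forward times and relate speciation to the top covariance eigenvalue. A criterion of this kind appears earlier in deterministic annealing (Rose et al., 1990). Expanding the square to expose a moment generating function is also standard; see Ambrogioni (2023) and Causin and Marta (2026, Lemma 5.1). The step we have not seen elsewhere is the rescaling (3), which makes the full function $e^{-u/\beta}$ a Gaussian mixture centered at the original data.

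**Modes of Gaussian mixtures.** Through (5), results on modes become results on the minima of $u$. Supplemental Section A.2 reproves two such facts. Modes lie in the convex hull of the centers (Carreira-Perpiñán and Williams, 2003a), and each lies within $\sqrt D$ standard deviations of some center (Zickert and Yarman, 2019, Section 4.1). The latter authors show sharpness by computing the Hessian at the origin for centers on the coordinate axes, which is a special case of (6).

## 5 Discussion and conclusions

For centered data of constant norm, the stability of the origin is decided by comparing the temperature $\sinh\int_0^s\beta$ with the principal variances of the data. The origin becomes unstable at the largest variance, and the Laplacian changes sign at the mean variance. The bound of Raya and Ambrogioni is the inequality between these two numbers.

Like the original theorem, this result concerns the exact score and the potential at a fixed time. It does not assert that other minima first appear at $\theta_c$. For three points forming an equilateral triangle, outer modes coexist with the central one over a range of variances (Carreira-Perpiñán and Williams, 2003b, who credit the example to Duistermaat).

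## References

- Ambrogioni, L. (2023). The statistical thermodynamics of generative diffusion models: Phase transitions, symmetry breaking and critical instability. arXiv:2310.17467.
- Ambrogioni, L. (2026). How out-of-equilibrium phase transitions can seed pattern formation in trained diffusion models. arXiv:2603.20092.
- Anderson, B. D. O. (1982). Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12, 313–326.
- Biernacki, M. and Krzyż, J. (1955). On the monotonity of certain functionals in the theory of analytic functions. *Annales Universitatis Mariae Curie-Skłodowska, Sectio A*, 9, 135–147.
- Biroli, G., Bonnaire, T., de Bortoli, V. and Mézard, M. (2024). Dynamical regimes of diffusion models. arXiv:2402.18491.
- Bozorgnia, F. (2026). Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.
- Carreira-Perpiñán, M. Á. and Williams, C. K. I. (2003a). On the number of modes of a Gaussian mixture. Report EDI-INF-RR-0159, University of Edinburgh.
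- Carreira-Perpiñán, M. Á. and Williams, C. K. I. (2003b). An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, University of Edinburgh.
- Causin, P. and Marta, A. (2026). Mechanisms of speciation in generative diffusion models: A study via Lyapunov–Schmidt reduction. arXiv:2611.39958.
- Raya, G. and Ambrogioni, L. (2023). Spontaneous symmetry breaking in generative diffusion models. arXiv:2305.19693.
- Rose, K., Gurewitz, E. and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Physical Review Letters*, 65, 945.
- Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N. and Ganguli, S. (2015). Deep unsupervised learning using nonequilibrium thermodynamics. *ICML*.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
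- Zickert, G. and Yarman, C. E. (2019). Gaussian mixture model decomposition of multivariate signals. arXiv:1909.00367.

# Supplementary Material

The main theorem does not depend on this supplement. Here we use (5) to describe the fixed points away from the origin, including those in the two examples of Raya and Ambrogioni.

## A Mathematical derivations

### A.1 Fixed points of the one-dimensional model

For $y=\pm1$ we have $\tau(\log\Phi)'=\tanh(z/\tau)-z$, so the fixed points solve the Curie–Weiss equation $z=\tanh(z/\tau)$. A nonzero $z$ is a solution exactly when $|z|<1$ and

$$
\frac1\tau=\frac{\operatorname{artanh}z}{z}=1+\frac{z^2}3+\frac{z^4}5+\cdots.
$$

The right side increases continuously and strictly from $1$ to $\infty$ on $0<z<1$. There is therefore no nonzero solution for $\tau\ge1$, and exactly one pair $\pm z_\tau$ for $\tau<1$. The branches $x=\pm z_\tau/\kappa$ leave the origin continuously at $\tau=1$ and tend to $\pm1$ as $\tau\to0$.

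The series also gives $1/\tau<1+z_\tau^2+z_\tau^4+\cdots=1/(1-z_\tau^2)$. Hence $\tau(\log\Phi)''=(1-z_\tau^2)/\tau-1<0$ on both branches, so they are stable.

### A.2 Fixed points for normalized datasets

Keep the assumptions of Section 3.2, and let $\varphi_{\mathbf y}(\mathbf z)$ be the exponential averaged in (5). Then

$$
\tau\nabla\varphi_{\mathbf y}=(\mathbf y-\mathbf z)\varphi_{\mathbf y},\qquad
\tau^2\operatorname{Hess}\varphi_{\mathbf y}=\big((\mathbf y-\mathbf z)(\mathbf y-\mathbf z)^\top-\tau I\big)\varphi_{\mathbf y}. \tag{9}
$$

The fixed points thus solve the self-consistency equation $\mathbf z=\langle\mathbf y\varphi_{\mathbf y}\rangle/\langle\varphi_{\mathbf y}\rangle$. Every solution is a weighted average of the data, so $\|\mathbf z\|\le r$.

**Early phase.** On this ball, $\|\mathbf y-\mathbf z\|\le2r$. For $\tau>4r^2$, Eq. (9) makes $\Phi$ strictly concave there, so the origin is the only fixed point.

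**Late phase.** A local minimum $\mathbf x$ of $u$ corresponds to a local maximum of $\Phi$, at which

$$
0\ge\tau^2\nabla^2\Phi=\big\langle(\|\mathbf y-\mathbf z\|^2-D\tau)\varphi_{\mathbf y}\big\rangle.
$$

Some $\mathbf y$ in the support of the data must therefore satisfy

$$
\|\kappa\mathbf x-\mathbf y\|\le\sqrt{D\tau}. \tag{10}
$$

As $\theta\to1$ we have $\kappa\to1$ and $\tau\to0$, so all local minima approach the data uniformly.

### A.3 Fixed points of the hyper-spherical model

Let the data be uniform on the sphere of radius $r$. Then $C=(r^2/D)I$, and Section 3.2 gives $\theta_c=\theta^*$.

Put $\mathbf h=\mathbf z/\tau$ and $\rho=\|\mathbf h\|$. By rotation invariance,

$$
\langle e^{\mathbf h\cdot\mathbf y}\rangle=\sum_{k\ge0}a_k\rho^{2k},\qquad a_k=\frac{\langle(\mathbf e\cdot\mathbf y)^{2k}\rangle}{(2k)!}>0,
$$

where $\mathbf e$ is any unit vector. The series converges for all $\rho$. In the variable $\mathbf h$, we have $\nabla^2e^{\mathbf h\cdot\mathbf y}=r^2e^{\mathbf h\cdot\mathbf y}$ and $\nabla^2\rho^{2k+2}=(2k+2)(2k+D)\rho^{2k}$. Comparing coefficients gives $(2k+2)a_{k+1}=r^2a_k/(D+2k)$. Since $\Phi=e^{-\tau\rho^2/2}\sum_k a_k\rho^{2k}$, it follows that

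$$
\frac{d\Phi}{d\rho}=\rho\,e^{-\tau\rho^2/2}S(\rho),\qquad S(\rho)=\sum_{k\ge0}\Big(\frac{r^2}{D+2k}-\tau\Big)a_k\rho^{2k}.
$$

If $\tau\ge r^2/D$, then $S<0$ for all $\rho>0$, and the origin is the only fixed point.

If $\tau<r^2/D$, we use the classical argument for a series with one sign change (compare Biernacki and Krzyż, 1955). Define $\nu>0$ by $r^2/(D+2\nu)=\tau$. The $k$th coefficient of $S$ has the sign of $\nu-k$. Every term of $\rho^{-2\nu}S(\rho)$ is therefore nonincreasing, and the term $k=0$ is strictly decreasing. Moreover, $S$ is positive near $0$, and it is negative somewhere because $\Phi$ vanishes at infinity. Thus $S$ has exactly one positive zero, where it passes from positive to negative.

The nonzero fixed points consequently form a single sphere, which is the set of global minima of $u$. By (10), its radius tends to $r$ as $\theta\to1$.

These conclusions correct two details in the supplement of Raya and Ambrogioni. In the hyper-spherical critical value printed there, $r$ should be replaced by $r^2$. The radius $\theta r$ given there has the right limit as $\theta\to1$ but is not exact, as Section A.1 already shows for $D=1$.
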